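\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{example}{Example}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}
\begin{frontmatter}

\title{Noise Rectification and a Sharp Accuracy Exponent for a Class of Dynamic Smooth Sliding Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the dynamic smooth sliding control (DSSC) of Peixoto, Serrantola and Lizarralde on a second-order plant of their class, with velocity noise of amplitude $N$ and unrestricted bandwidth. The DSSC is designed to approximate the Super-Twisting Algorithm (STA), whose error is $\mathcal O(N)$. We show that the DSSC rectifies the noise. With the published variable gain design, a small and sufficiently fast sinusoid can sustain an offset of order $N^{2/3}$. With a published $\delta$-approximation of the STA, the worst-case error at any fixed $N$ tends to infinity as $\delta\to0$. The main result is a lower bound for all even dynamic functions of the measured relative degree one variable, including those tuned with knowledge of $N$. If the reaching margin is fixed, the synthesized integral rate is uniformly bounded and the synthesized proportional term is uniformly H\"older with exponent $\alpha\le1/2$, then the worst-case error is at least of order $N^{(2-2\alpha)/(2-\alpha)}$. Explicit dynamic functions attain this exponent. Evaluating them at the predictor state instead of the measurement restores the order $N$.
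\end{abstract}

\begin{keyword}
Sliding-Mode Control \sep Measurement Noise \sep Super-Twisting Algorithm \sep Performance Limits
\end{keyword}
\end{frontmatter}

\section{Introduction}

Continuous sliding mode controllers are used to reject disturbances without applying a switching signal to the plant. The standard examples are the Super-Twisting Algorithm (STA) \cite{Levant93} and its variable gain version (VGSTA) \cite{GMF}. A well-tuned STA rejects Lipschitz disturbances exactly. By homogeneity, measurement noise of amplitude $N$ causes an error of order $N$, however fast the noise varies \cite{Levant05}.

The Smooth Sliding Control (SSC) of Hsu \cite{Hsu97} obtains a continuous input by filtering a relay signal, and keeps an ideal sliding mode inside a prediction loop; see also \cite{OHN}. Peixoto, Serrantola and Lizarralde \cite{PSL} let the filter and predictor parameters depend on the measured error. In sliding mode, their dynamic SSC (DSSC) synthesizes approximations of the STA and of the VGSTA, which become exact as a parameter $\delta$ tends to zero. For one choice of these \emph{dynamic functions} they establish global convergence to a small residual set, and they leave general choices open. Their analysis assumes exact measurements. We ask whether some choice gives the DSSC the noise accuracy of the STA that it approximates.

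Lower bounds on accuracy in sliding mode theory usually compare signals that the algorithm cannot distinguish, as in \cite{HSAG} for differentiators and \cite{ZAFH} for sampled controllers. In the present setting, confusing an error with a sensor bias only gives a bound of order $N$. The obstruction found here has another source. It is classical that fast signals alter the average behavior of a relay \cite{ZS}, that small correlated oscillations can produce a drift \cite{Sussmann}, and that the realization of a gain-scheduled controller matters \cite{KPKC}. In the DSSC, the same noise drives both the relay and the filter gain that multiplies it. To our knowledge, the resulting loss of accuracy has not been identified or bounded before.

In this paper, the following is proved for one plant of the class considered in \cite{PSL}:
(i) under small, fast periodic noise, the design of \cite[Theorem~1]{PSL} has an offset of order $N^{2/3}$, with an explicit constant, from an open set of initial states;
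(ii) for a $\delta$-approximation of the STA from \cite{PSL}, the worst-case error diverges as $\delta\to0$;
(iii) for all even dynamic functions of the measured variable $\sigma$, with a fixed reaching margin and a fixed bound on the integral rate, the smoothness of the synthesized law limits the accuracy, to order $N^{2/3}$ in the STA case; and
(iv) the exponents in (iii) are attained, while scheduling on the predictor state gives the order $N$.

\subsection{Notations and Terminologies}

We write $x_+:=\max\{x,0\}$, and $\Sgn$ is the sign function with $\Sgn(0)=[-1,1]$. A \emph{solution} is a locally absolutely continuous function that satisfies the closed-loop inclusion almost everywhere (a.e.). Symbols introduced in an appendix are local to it.

\section{Problem Formulation}

Consider the plant $\ddot y=-l_0\dot y+u+d(t)$, with $l_0>0$ and zero reference. In terms of the tracking error $e=y$ and the relative degree one variable $\sigma:=\dot e+l_0e$, it reads
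\begin{equation}
\dot e=-l_0e+\sigma\,,\qquad \dot\sigma=u+d\,. \label{plant}
\end{equation}
The position is measured exactly and the velocity is noisy, so the controller receives $e$ and
$$s:=\sigma+n\,.$$
Fix $D,L>0$. A disturbance is \emph{admissible} if it is Lipschitz with $|d|\le D$ and $|\dot d|\le L$. A noise is \emph{admissible} if it is measurable with $|n|\le N$.

\begin{rmk}{\bf (Choice of the Plant)}
This is the plant of \cite[Section~2]{PSL} with $a_p=l_0$, $k_p=1$, no zero dynamics and no nominal control. Up to input scaling, it is the nominal model in the hexacopter experiments of \cite{PSL}, where $a_p=l_0=2$. A lower bound for (\ref{plant}) limits any accuracy theorem for the whole class.
\end{rmk}

\subsection{Control Objective}

The objective is to make the \emph{residual}
\begin{equation}
R:=l_0\,\sup\ \limsup_{t\to\infty}|e(t)| \label{defR}
\end{equation}
small. The supremum is over all admissible $d$ and $n$ and all closed-loop solutions on $[0,\infty)$, from any initial state. Thus $R/l_0$ bounds from below the radius of any globally attracting residual set for $e$, which is the kind of set provided by \cite[Theorem~1]{PSL}.

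\section{The DSSC with Noisy Measurements}

The DSSC \cite[Eqs.~(12)--(16)]{PSL}, fed with $s$, is
$$\tau_{av}\dot u=-(u+u_0)\,,\quad \dot{\hat\sigma}=-\frac{\hat\sigma}{\tau_m}+k_o(u+u_0)\,,\quad u_0\in\varrho\,\Sgn(s-\hat\sigma)\,.$$
The dynamic functions $\tau_{av},\tau_m,k_o>0$ and the modulation function $\varrho>0$ are evaluated at the measured signals. With
$$a:=\frac1{k_o\tau_{av}}\,,\qquad c:=\frac1{\tau_m}\,,\qquad v:=k_o(u+u_0)\,,$$
the controller becomes
\begin{equation}
\dot u=-a\,v\,,\qquad \dot{\hat\sigma}=-c\,\hat\sigma+v\,. \label{dssc}
\end{equation}

\subsection{Main Assumptions}

Each theorem states which of the following assumptions it uses.
\begin{description}
\item[(A1)] The function $\varrho(s,e,u)$ is continuous and, for some \emph{reaching margin} $m>0$,
$$k_o(\varrho-|u|)\ge|u|+c|s|+m\,.$$
\item[(A2)] The dynamic functions are continuous, positive, even functions of $s$ alone.
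\item[(A3)] Near the origin, in the quadrant $s,e>0$, the dynamic functions of $(s,e)$ and $\varrho(s,e,u)$ are continuous, $a$ is of class $C^1$, and $k_o$ and $\partial a/\partial e$ are bounded. As $(s,e,u)\to0$ with $s,e>0$, the following limits exist and are positive and finite:
$$a\to a_0\,,\quad ac\to\beta_0\,,\quad -\sqrt s\,\frac{\partial a}{\partial s}\to a_1\,,\quad k_o\varrho\to m\,.$$
\end{description}
The modulation function of \cite[Eqs.~(21)--(22)]{PSL} satisfies the inequality in (A1), with $m=\bar k_pD+\delta_\rho>D$ in the notation of that paper. Assumption (A2) covers its Examples~1, 3 and~4 and the dynamic functions of its simulations and experiments. Assumption (A3) describes the square-root cusp of its $\delta$-approximations, and allows dependence on $e$.

Two consequences of (A1) will be used repeatedly:
\begin{align}
s\ne\hat\sigma&\ \Longrightarrow\ \Sgn(s-\hat\sigma)\,\dot{\hat\sigma}\ge|u|+m\,, \label{off}\\
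s=\hat\sigma&\ \Longrightarrow\ \text{every value with } |\dot{\hat\sigma}|\le|u|+m \text{ is allowed}. \label{on}
\end{align}

\subsection{Synthesized Controller and the Rectified Term}

Under (A2), define the odd functions
$$A(x):=\int_0^xa(x')\,dx'\,,\qquad \beta(x):=a(x)c(x)\,x\,.$$
From (\ref{dssc}), every solution satisfies
\begin{equation}
\frac d{dt}\big[u+A(\hat\sigma)\big]=-a(s)c(s)\hat\sigma+\big[a(\hat\sigma)-a(s)\big]\dot{\hat\sigma}\,. \label{identity}
\end{equation}
In sliding mode ($\hat\sigma=s$), this is the synthesized law $u=-A(s)-\int\beta(s)\,dt$ of \cite{PSL}. We call $A$ the \emph{proportional term} and $\beta$ the \emph{integral rate}. For the STA, $A(s)=\kappa_1\sqrt s$ and $\beta(s)=\kappa_2/2$ when $s>0$.

Fast noise interrupts the sliding mode. Suppose that $s,\hat\sigma>0$ and that $a$ is decreasing there, as for the STA. By (\ref{off}), the last term of (\ref{identity}) is then at least $m|a(\hat\sigma)-a(s)|$. It pushes $\sigma$ away from zero for \emph{either} sign of $s-\hat\sigma$.

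\section{Noise Response of the Published Dynamic Functions}

\subsection{Offset Caused by Periodic Noise}

Let $\nu$ be a measurable $1$-periodic waveform with $|\nu|\le1$, median zero and $\theta:=\int_0^1|\nu|>0$. For a unit sinusoid, $\theta=2/\pi$.

\begin{thm}\label{t1}
Consider (\ref{plant}) and (\ref{dssc}) under (A3), with $d=0$ and $n(t)=N\nu(t/T)$. Let
$$x_*:=\big(m\,\theta\,a_1/\beta_0\big)^{2/3}\,.$$
For every $\varepsilon>0$ there is $N_0>0$ with the following property. If $0<N\le N_0$ and $0<T\le N_0N$, then all solutions from some nonempty open set of initial states satisfy
$$\big|\,l_0e(t)-x_*N^{2/3}\big|\le\varepsilon N^{2/3}\,,\qquad\forall t\ge0\,.$$
\end{thm}
\begin{proof}
The product $nv$ has mean close to $m\theta N$. The resulting outward term balances the integral action at a stable equilibrium of a rescaled system. The details are in \ref{apA}.
\end{proof}

\begin{example}{\bf (The Variable Gain Design)}
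Take the design of \cite[Table~1]{PSL}, with $k_o$ or $\tau_{av}$ constant. It has $\kappa_1=(\kappa_a|s|+\kappa_b|e|+\kappa_c)^2+\kappa_d$, $\kappa_2=2\epsilon\kappa_1+\gamma$ and
$$\hat\phi_1=\frac{\phi_as}{|s|^{1/2}+\delta}+\phi_bs\,,\quad a=\frac{\partial(\kappa_1\hat\phi_1)}{\partial s}\,,\quad ac=\frac{\hat\phi_1}s\Big[\frac{\partial\kappa_1}{\partial e}(s-l_0e)+\kappa_2\hat\phi_1'\Big].$$
As $s\downarrow0$, one has $\hat\phi_1'\to\phi_a/\delta+\phi_b$ and $\sqrt s\,\hat\phi_1''\to-3\phi_a/(4\delta^2)$. Hence (A3) holds, with
$$\frac{a_1}{\beta_0}=\frac{3\phi_a\,\kappa_1(0,0)}{4(\phi_a+\delta\phi_b)^2\,\kappa_2(0,0)}\,.$$
So no fixed choice of these parameters gives an $\mathcal O(N)$ error bound, even with $d=0$.
\end{example}

\begin{example}{\bf (The $\delta$-Approximation of the STA)}
The functions of \cite[Example~4]{PSL} are
\begin{equation}
k_o\tau_{av}=\frac2{\kappa_1}\big(|s|^{1/2}+\delta\big)\,,\qquad\tau_m=\frac{\kappa_1}{\kappa_2}\big(|s|^{1/2}+\delta\big)\,, \label{ex4}
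\end{equation}
with constant $\kappa_1,\kappa_2>0$. Here $a_1/\beta_0=\kappa_1/(2\kappa_2)$, so the coefficient $x_*$ does not depend on $\delta$.
\end{example}

\subsection{The Super-Twisting Limit}

The law synthesized by (\ref{ex4}) tends to the STA as $\delta\to0$. Its accuracy under noise does not.

\begin{thm}\label{t2}
Consider (\ref{plant}), (\ref{dssc}) and (\ref{ex4}) under (A1) and (A2), with $\kappa_1,\kappa_2,m$ fixed. For every fixed $N>0$, one has $R\to\infty$ as $\delta\to0$. This remains true when (\ref{defR}) is restricted to $d=0$ and the zero initial state.
\end{thm}
\begin{proof}
The noise briefly sets $s=0$ while $\hat\sigma>0$, so that the relay signal is integrated with gain $a(0)=\kappa_1/(2\delta)$. See \ref{apB}.
\end{proof}

\section{Best Accuracy over the Dynamic Functions}

\subsection{Lower Bound}

One may try to avoid these effects by tuning $\delta$ to the noise level, by removing the cusp, or by making $a$ constant near the origin. The main result covers all these choices. It requires neither monotonicity nor differentiability, and the dynamic functions may depend on $N$.

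\begin{thm}\label{t3}
Given $l_0,D,L,K,m>0$, there is $C_0>0$ with the following property. Let $0<N\le1$. For the plant (\ref{plant}), every DSSC that satisfies (A1), (A2) and $\beta\le K$ on $[0,1]$ has $R\ge N$, and
\begin{equation}
R\ge C_0N^{2/3}\qquad\text{or}\qquad A\Big(\frac N{\sqrt R}\Big)\ge C_0\frac NR\,. \label{alt}
\end{equation}
In particular, if $A(s)\le ks^\alpha$ on $[0,1]$, with $0<\alpha\le1/2$, then
\begin{equation}
R\ge\min\big\{C_0,\,(C_0/k)^{2/(2-\alpha)}\big\}\,N^{p}\,,\qquad p:=\frac{2-2\alpha}{2-\alpha}\,. \label{lower}
\end{equation}
\end{thm}
\begin{proof}
Suppose that $R$ is much smaller than $N^{2/3}$. Firstly, $a$ must reach the order $R^{-1/2}$ just outside the residual set, since otherwise a larger oscillation can be sustained. Secondly, beyond that point $a$ can fall only by a bounded amount over each length $N$, since otherwise the noise can hold $\sigma$ there forever. So $a$ stays large over a length of order $N/\sqrt R$. \ref{apC} proves $R\ge N$ and (\ref{alt}) along these lines.

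For (\ref{lower}), note that $N/\sqrt R\le1$. The second alternative in (\ref{alt}) then gives $R^{1-\alpha/2}\ge(C_0/k)N^{1-\alpha}$. The first suffices because $p\ge2/3$.
\end{proof}

\begin{rmk}{\bf (Approximations of the STA)}
The bounds $A(s)\le\kappa_1\sqrt s$ and $\beta\le\kappa_2/2$ say that neither synthesized term exceeds that of the STA. They hold for every $\delta$ in \cite[Examples~3 and~4]{PSL}. For fixed $\kappa_1,\kappa_2,m$, no such DSSC satisfying (A1) and (A2) improves on the order $N^{2/3}$.
\end{rmk}

\begin{rmk}{\bf (Linear Accuracy Forces a Jump)}
Suppose that a family of designs as in Theorem~\ref{t3}, with $K$ and $m$ fixed, achieves $R\le CN$ as $N\to0$. Then (\ref{alt}) gives $A(\sqrt N)\ge C_0/C$ for small $N$. The proportional term rises by a fixed amount over a vanishing interval, as a relay does.
\end{rmk}

\subsection{Dynamic Functions That Attain the Bound}

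Let $0<\alpha\le1/2$, $0<\ell\le1$, $r_0:=\ell^{2-2\alpha}$ and $\kappa:=\sqrt{160L}$. Choose $k_o=1$, $\varrho=2|u|+c|s|+m$ and
\begin{equation}
a(s)=\kappa\big[1+(|s|+\ell)^{\alpha-1}\big]\,,\qquad c(s)=\frac{4L}{a(s)\max\{|s|,r_0\}}\,. \label{design}
\end{equation}
For every $\ell$, the hypotheses of Theorem~\ref{t3} hold with $K=4L$ and $k=\kappa(1+1/\alpha)$.

\begin{thm}\label{t4}
Let $m>D$. There is $\varepsilon_0>0$, depending only on $D,L,m$, such that the following holds for the plant (\ref{plant}) and $0<N\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] The DSSC (\ref{dssc}), (\ref{design}) with $\ell^{2-\alpha}=N/\varepsilon_0$ has $R\le400(N/\varepsilon_0)^p$.
\item[(b)] If $a$ and $c$ are evaluated at $\hat\sigma$ instead of $s$, and $r_0=N/\varepsilon_0$, then $R\le400N/\varepsilon_0$.
\end{enumerate}
In both cases, every maximal solution is defined for all $t\ge0$ and is bounded, and $|\sigma|$ satisfies the stated bound after a finite time.
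\end{thm}
\begin{proof}
In (a), the slope of $a$ is small enough for the rectified term to be dominated. In (b), that term is absent. One Lyapunov function treats both cases; see \ref{apD}.
\end{proof}

Therefore, for $m>D$, $K\ge4L$ and $k\ge\kappa(1+1/\alpha)$, the best residual in the class of (\ref{lower}) has exact order $N^p$ as $N\to0$.

\begin{rmk}{\bf (Scheduling on the Predictor)}
For a given $\ell$, the two realizations in Theorem~\ref{t4} synthesize the same law in sliding mode. An equivalent control analysis cannot distinguish them. In (b), the predictor acts as a relay-driven tracking filter placed ahead of that law. Such a filter is used in \cite{ASHG} to make a differentiator's output Lipschitz without loss of accuracy.
\end{rmk}

\begin{rmk}{\bf (Scope)}
The results concern continuous time and noise of unrestricted bandwidth. They do not contradict the noise-free theorem of \cite{PSL}. Theorem~\ref{t3} does not cover dynamic functions that depend on $e$ or $t$, although Theorem~\ref{t1} covers the $e$-dependent design of \cite{PSL}. Theorem~\ref{t4} is proved only for (\ref{plant}).
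\end{rmk}

\section{Conclusion}

Scheduling the DSSC filter on a noisy measurement converts the noise into a drift. For the plant (\ref{plant}) and even dynamic functions of $s$, with fixed reaching margin and bounded integral rate, the best accuracy exponent is $(2-2\alpha)/(2-\alpha)$ when the proportional term has a fixed H\"older bound of exponent $\alpha\le1/2$. It equals $2/3$ for approximations of the STA. Scheduling on the predictor state recovers the exponent one. General dependence on $e$ and $t$, and band-limited noise, remain open.

\appendix

\section{Proof of Theorem~\ref{t1}}\label{apA}

Put $\lambda:=N^{2/3}$, $x:=\sigma/\lambda$ and $r:=\hat\sigma-\sigma$, so that $\dot x=u/\lambda$. We compare $x$ with the solutions of
\begin{equation}
\ddot x=-a_0\dot x-\beta_0x+m\theta a_1x^{-1/2}\,. \label{limit}
\end{equation}
The equilibrium $P=(x_*,0)$ is exponentially stable, since its characteristic polynomial is $z^2+a_0z+3\beta_0/2$. We may assume $\varepsilon<x_*/2$. Choose $\varepsilon'\in(0,\varepsilon/4)$ and $T_0>0$ so that solutions of (\ref{limit}) starting within $\varepsilon'$ of $P$ stay within $\varepsilon/4$ of $P$, and are within $\varepsilon'/2$ of it at time $T_0$.

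Let $\Omega$ be the open set of states with
$$\|(x,\dot x)-P\|<\varepsilon\,,\qquad|l_0e/\lambda-x_*|<\varepsilon\,,\qquad|r|<2N\,.$$
Define $\Omega'$ in the same way, with $\varepsilon'$ in the first inequality. Below, $o(\cdot)$ refers to $N\to0$ and $T/N\to0$, uniformly in $\Omega$ and in the phase of the noise. By (A3), in $\Omega$ one has
\begin{equation}
v\in m\Sgn(n-r)+o(1)\,,\qquad\dot r=v-u-c\hat\sigma=v+\mathcal O(\lambda)\,. \label{vr}
\end{equation}
Thus $|r|$ decreases when $|r|>N$. Together with $\dot e=-l_0e+\sigma$, this shows that a solution can leave $\Omega$ only through the first inequality. Consider a solution from $\Omega'$, at times $t\le T_0$ before any exit.

\medskip\noindent{\bf Part A: Correlation of the Noise and the Relay}\medskip

We claim that
\begin{equation}
\int_0^tnv=m\theta Nt+o(N)\,. \label{corr}
\end{equation}
The upper bound follows from $|v|\le m+o(1)$. For the lower bound, (\ref{vr}) gives
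$$nv=(n-r)v+rv=m|n-r|+r\dot r+o(N)\,,$$
and $\int_0^tr\dot r=\mathcal O(N^2)$. Over one noise period, $r$ varies by $\mathcal O(T)=o(N)$. A median minimizes the mean absolute deviation, so the mean of $|n-r|$ over that period is at least $\theta N-o(N)$. An incomplete period contributes $\mathcal O(NT)$. This proves (\ref{corr}).

\medskip\noindent{\bf Part B: The Rescaled Dynamics}\medskip

Since $N/\sqrt\lambda=\lambda$, the mean value theorem gives $a(s,e)=a(\sigma,e)-a_1\sigma^{-1/2}n+o(\lambda)$. Using $v=\dot r+u+c\hat\sigma$, one obtains
$$\dot u=-a(\sigma,e)\dot r-a_0u-\beta_0\sigma+a_1\sigma^{-1/2}nv+o(\lambda)\,.$$
The time derivative of $a(\sigma,e)$ is $\mathcal O(\sqrt\lambda)$. Integration by parts therefore gives $\int_0^ta(\sigma,e)\dot r=\mathcal O(N)=o(\lambda)$. Moreover, $\sigma^{-1/2}nv/\lambda=x^{-1/2}nv/N$, where $x^{-1/2}$ is bounded and uniformly Lipschitz in time. Integrating by parts again and using (\ref{corr}),
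$$\dot x(t)-\dot x(0)=\int_0^t\big(-a_0\dot x-\beta_0x+m\theta a_1x^{-1/2}\big)+o(1)\,.$$
By Gronwall's inequality, $(x,\dot x)$ is within $o(1)$ of the solution of (\ref{limit}) with the same initial value. For small $N_0$, the solution thus stays in $\Omega$ on $[0,T_0]$ and is in $\Omega'$ at time $T_0$. By iteration it stays in $\Omega$ forever. \qed

\section{Proof of Theorem~\ref{t2}}\label{apB}

For (\ref{ex4}), $|A(s)|\le\kappa_1|s|^{1/2}$, $|\beta|\le\kappa_2/2$ and $c(0)/a(0)=2\kappa_2/\kappa_1^2$. Decreasing $N$ strengthens the claim, so assume $N\le1$ and $N+\kappa_1\sqrt N+\kappa_2N/m\le m/4$. Fix any $U\ge m$ with $\kappa_1\sqrt{1+U}+\kappa_2/2\le U/2$.

Call a state \emph{quiet} if $\hat\sigma=\sigma$, $|\sigma|\le N/8$ and $|u|\le N$. The zero state is quiet. Starting from a quiet state with $d=0$, we prescribe $s$ in four stages and set $n:=s-\sigma$.

\emph{Stage 1.} Move $s=\hat\sigma$ to $N/4$ at speed $m$, as allowed by (\ref{on}). This takes time at most $3N/(8m)$. By (\ref{identity}), $|u|\le m/4$ throughout. Hence $|\sigma|\le N/4$ and $|n|\le N/2$.

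\emph{Stage 2.} Set $s=0$ until $u=U$. While $\hat\sigma>0$, (A1) gives $v\le-m$, and $\dot u=a(0)|v|$. So the elapsed time is at most $t_2:=2U/(ma(0))$, and $\int|v|\le2U/a(0)$. Consequently,
$$\hat\sigma\ge\frac N4\exp(-c(0)t_2)-\frac{2U}{a(0)}\,.$$
The product $c(0)t_2$ does not depend on $\delta$, while $a(0)\to\infty$. For small $\delta$, therefore, $\hat\sigma$ stays in $(0,N/4]$ and $u$ reaches $U$. Also $Ut_2\le N/4$ for small $\delta$, so $|n|=|\sigma|\le N/2$.

\emph{Stage 3.} For one time unit, hold $n$ at the value of $\hat\sigma-\sigma$ at the end of Stage~2. Its modulus is at most $3N/4$. By (\ref{on}), there is a sliding solution with
\begin{equation}
\dot s=u\,,\qquad\dot u=-a(s)u-\beta(s)\,. \label{lienard}
\end{equation}
While $u>0$, one has $u\le U$ and $0<s\le1+U$. Thus $u\ge U-\kappa_1\sqrt{1+U}-\kappa_2/2\ge U/2$ on the whole stage, and $\int\sigma\ge U/4-1/2$. Since $\sigma=\dot e+l_0e$, at some time in this stage
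\begin{equation}
|e|\ge\frac{U-2}{4(2+l_0)}\,. \label{big}
\end{equation}

\emph{Stage 4.} Move $n$ to zero at speed $m$, and keep it there. Sliding persists by (\ref{on}). There is no finite escape, because $u+A(s)$ has bounded derivative and $A$ is sublinear. Once $n=0$, (\ref{lienard}) holds with $s=\sigma$. The proper function $u^2/2+\int_0^s\beta$ has derivative $-a(s)u^2$, so $(\sigma,u)\to0$ by the invariance principle. The state becomes quiet in finite time.

Repeating the four stages gives (\ref{big}) at arbitrarily late times, for all sufficiently small $\delta$. Since $U$ can be arbitrarily large, the theorem follows. \qed

\section{Proof of Theorem~\ref{t3}}\label{apC}

The constant solution $\sigma=l_0e=N$, $n=-N$, $u=\hat\sigma=d=0$ shows that $R\ge N$. The proof of (\ref{alt}) has four parts.

\medskip\noindent{\bf Part A: Motions That the Noise Can Sustain}\medskip

For $0<h\le N/2$, define
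$$G_h(x):=\frac m4\big[a(x)-a(x+h)\big]-K\,.$$
In the next lemma, $\xi$ is a desired motion of $\sigma$, $b$ is a baseline for the measurement, and $f$ is the additional acceleration that rectification must supply.

\begin{lem}\label{steer}
Let $\xi,b,d$ be $T$-periodic, with $\dot\xi$ and $b$ Lipschitz, $d$ admissible, and
$$0<b\le\tfrac12\,,\qquad|\dot b|\le m/4\,,\qquad|b-\xi|\le N/4\,.$$
Suppose that $f:=\ddot\xi-\dot d+a(b)\dot b+\beta(b)$ satisfies $0\le f\le\frac12G_h(b)_+$ a.e., and that $f\ge f_0>0$ a.e.\ on some open interval. Then $R\ge\frac1T\int_0^T\xi$.
\end{lem}

\begin{proof}
Take a smooth function $\psi$ of integral one, supported in a subinterval of $(0,T)$ on which $f\ge f_0$. Put $\mu_j:=\sigma(jT)-\xi(jT)$. On $[jT,(j+1)T)$, define
$$q(t):=-\mu_j\psi(t-jT)\,,\qquad\chi:=\dot\xi-d+q-u\,,\qquad\bar f:=f+\dot q\,.$$
Then $\dot\sigma-\dot\xi=q-\chi$. As long as $|\mu_j|\max|\dot\psi|\le f_0$, one has
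\begin{equation}
0\le\bar f\le G_h(b)_+\,. \label{fbar}
\end{equation}
With $r:=\hat\sigma-b$ and $s>0$, (\ref{dssc}) gives
\begin{equation}
\dot\chi=\bar f+a(s)\dot r-\big[a(b)-a(s)\big]\dot b+\Big[\beta(s)\frac{\hat\sigma}s-\beta(b)\Big]. \label{chi}
\end{equation}
Start from $\sigma=\xi$ and $r=\chi=0$, and fix a small $\eta\in(0,h)$. We prescribe $s$ by alternating two modes. The estimates below are uniform in time as $\eta\to0$, because $b$ ranges over a compact subset of $(0,1/2]$.

In the \emph{idle mode}, $s=\hat\sigma=b$. This is allowed by (\ref{on}), and gives $\dot\chi=\bar f\ge0$. The mode ends at the first time $t_0$ at which $\chi=\eta$. Then $G_h(b(t_0))\ge0$, since otherwise (\ref{fbar}) would make $\chi$ constant just before $t_0$. In particular, $\Delta:=a(b(t_0))-a(b(t_0)+h)>0$.

A \emph{pulse} follows: set $s=b+h$ until $r=\eta$, and then $s=b$ until $r=0$. By (\ref{off}), $\dot r\ge3m/4$ in the first stage and $\dot r\le-3m/4$ in the second. Each stage thus lasts at most $4\eta/(3m)$. In each stage the closed-loop right-hand side is continuous. By (\ref{chi}), $\chi$ varies by $\mathcal O(\eta)$, so the state stays bounded and a solution exists through the pulse.

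Integrate the four terms of (\ref{chi}) over the pulse. Up to errors $o(\eta)$, they are bounded above, respectively, by
$$\frac{8\eta}{3m}\Big(\frac{m\Delta}4-K\Big)\,,\qquad-\eta\Delta\,,\qquad\frac{\eta\Delta}3\,,\qquad\frac{4K\eta}{3m}\,.$$
The second bound uses the monotonicity of $r$ in each stage. The third term vanishes in the second stage. The fourth term is at most $K$ in the first stage, where $0<\hat\sigma<s\le1$, and is $\mathcal O(\eta)$ in the second. The four bounds sum to $-4K\eta/(3m)$.

For small $\eta$, each pulse therefore ends with $\chi\le\eta-K\eta/m$. Since $\bar f$ is bounded, pulses cannot accumulate, and $|\chi|\le C\eta$ with $C$ independent of $\eta$ and of time. It follows that
$$|\mu_{j+1}|=\Big|\int_{jT}^{(j+1)T}\chi\Big|\le CT\eta\,.$$
For small $\eta$, this justifies (\ref{fbar}) for all $j$ by induction, and gives $\sigma-\xi=\mathcal O(\eta)$ for all time.

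The noise $n:=s-\sigma$ satisfies $|n|\le h+N/4+\mathcal O(\eta)\le N$. Averaging $\dot e=-l_0e+\sigma$ over a long interval gives $R\ge\frac1T\int_0^T\xi-\mathcal O(\eta)$. Let $\eta\to0$.
\end{proof}

\medskip\noindent{\bf Part B: Choice of Scales}\medskip

Assume $R<C_0N^{2/3}$. Define
$$\vartheta:=\frac1{256}\Big(\frac L{K+L}\Big)^{3/2},\qquad\Lambda:=\frac1\vartheta\Big(5+\frac{16L}{l_0D}\Big),\qquad X:=\Lambda R\,,$$
$$w:=\sqrt{2(K+L)X}\,,\qquad M:=\frac L{8w}\,,\qquad t_a:=4\sqrt{2X/L}\,.$$
Note that $\Lambda>48$, and that $M\sqrt R$ depends only on $l_0,D,L,K$. Since $R<C_0$ and $R^{3/2}<C_0^{3/2}N$, a sufficiently small $C_0=C_0(l_0,D,L,K,m)$ ensures
\begin{equation}
\begin{gathered}
X\le\tfrac14\,,\qquad w\le m/8\,,\qquad2MX\le D\,,\qquad4Lt_a\le D\,,\\
mMN\ge64KX\,,\qquad X\le N/(2\sqrt R)\,.
\end{gathered}\label{small}
\end{equation}

\medskip\noindent{\bf Part C: The Gain Is Large Outside the Residual Set}\medskip

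We claim that $a>M$ somewhere in $[2R,X]$. Suppose instead that $a\le M$ on this interval. There are two cases.

\emph{Case 1: $a\le2M$ on $[0,X]$.} Here the disturbance alone gives a contradiction. Let $g_1:=L/2$ on $[0,X]$. Let $g_2:=3L/4$ on $[0,X/2]$ and $g_2:=L/4$ on $(X/2,X]$. For $i=1,2$, let \emph{arc $i$} be the motion $\ddot\sigma=-\beta(\sigma)-g_i(\sigma)$ that leaves $0$, turns at $X$ and returns to $0$. Its speed $w_i(x)$ at position $x$ satisfies
$$\tfrac L2(X-x)\le w_i(x)^2=2\int_x^X(\beta+g_i)\le w^2\,,\qquad w_1^2-w_2^2=\tfrac L2\min\{x,X-x\}\,.$$
So each arc lasts at most $t_a$, and both have the same speed at $0$. Their integrals $I_i:=\int\sigma\,dt=2\int_0^Xx\,dx/w_i(x)$ satisfy
$$I_2-I_1\ge\int_0^X\frac{x\,(w_1^2-w_2^2)}{w^3}\,dx=\frac{LX^3}{16w^3}=\vartheta Xt_a\,.$$

Let $j:=\lfloor D/(4Lt_a)\rfloor\ge D/(8Lt_a)$. Form a periodic $C^1$ motion from two blocks. The first repeats $j$ times arc~2 followed by the negative of arc~1. The second repeats $j$ times arc~1 followed by the negative of arc~2. Define
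$$d(0)=0\,,\quad\dot d=\ddot\sigma+a(\sigma)\dot\sigma+\beta(\sigma)\,,\quad u=\dot\sigma-d\,,\quad\hat\sigma=s=\sigma\,.$$
This is a solution by (\ref{on}), as $|\dot\sigma|\le w\le m$. Since $a$ is even and $\beta$ is odd, $|\dot d|\le3L/4+2Mw=L$, and the increments of $d$ on an arc and on its negative cancel. Thus $d$ is periodic and $|d|\le4jt_aL\le D$.

The first block lasts at most $D/(2L)$, and on it $\int\sigma\ge\vartheta XD/(8L)$. Integrating $\sigma=\dot e+l_0e$ over later and later copies of this block gives
$$\frac{\vartheta XD}{8L}\le\Big(\frac2{l_0}+\frac D{2L}\Big)R\,.$$
This contradicts the definition of $\Lambda$.

\emph{Case 2: $a>2M$ somewhere in $[0,X]$.} Here the noise uses the fall of $a$ to make $\sigma$ bounce repeatedly up to $X$. Let $x_1\in(0,2R)$ be the largest point of $[0,X]$ where $a=2M$. Then $a\le2M$ on $[x_1,X]$. Put $h:=N/2$ and $x_i:=x_1+(i-1)h$. Let $x_J$ be the first of these points with $x_J\ge2R$. Then $x_J\le3R$ and $a(x_J)\le M$.

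Define two functions $B$ and $F$ on $[x_1,X]$. On the first half $[x_i,x_i+h/2)$ of each cell with $i<J$, set
$$B:=x_i\,,\qquad F:=\tfrac12G_h(x_i)_+\,.$$
On the second half, let $B$ rise with slope $2$ to $x_{i+1}$, and set $F:=0$. On $[x_J,X]$, set $B(x):=x$ and $F:=0$. Then $B$ is $2$-Lipschitz and $|B(x)-x|\le N/4$. By telescoping,
$$\int_{x_1}^{x_J}F\ge\frac h4\sum_{i<J}G_h(x_i)\ge\frac{mMN}{32}-KR\,.$$
By (\ref{small}), the function $Q(x):=\int_{x_1}^x(F-2K)$ satisfies $Q(x_J)\ge2KX-7KR>KX$. Let $\underline x$ minimize $Q$ on $[x_1,x_J]$. Since $Q(\underline x)\le0$, one has $\underline x<x_J$ and
\begin{equation}
\int_{\underline x}^xF\ge2K(x-\underline x)\ \ \text{for }x\in[\underline x,x_J]\,,\qquad\int_{\underline x}^{x_J}F>KX\,. \label{rise}
\end{equation}
Hence there is $\bar x\in(\underline x,x_J)$ with $\int_{\underline x}^{\bar x}F=\int_{\underline x}^X\beta\circ B$. Let $\Phi$ equal $F$ on $[\underline x,\bar x)$ and zero elsewhere, and put
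$$W(x):=2\int_{\underline x}^x(\Phi-\beta\circ B)\,.$$
On $[\underline x,\bar x]$, one has $W(x)\ge2K(x-\underline x)$. On $[\bar x,X]$, $W(x)=2\int_x^X\beta\circ B$ decreases to a simple zero at $X$. Everywhere, $W\le2KX\le w^2$.

Let $\xi$ be the periodic motion between $\underline x$ and $X$ with $\dot\xi^2=W(\xi)$ and $\ddot\xi=\Phi(\xi)-\beta(B(\xi))$ a.e. Take $b:=B(\xi)$ and $d:=A(b)-A(x_1)$. Then
$$|\dot b|\le2w\le m/4\,,\qquad|d|\le2MX\le D\,,\qquad|\dot d|\le4Mw\le L\,.$$
The function $f$ of Lemma~\ref{steer} equals $\Phi(\xi)$, which lies in $[0,\frac12G_h(b)_+]$. Since $F$ is a step function, (\ref{rise}) shows that $f\ge2K$ while $\xi$ is just above $\underline x$. So the lemma applies.

One passage through $[\underline x,\bar x]$ takes time at most $\sqrt{6R/K}$. One passage through $[\bar x,X]$ takes at least $(X/2)/\sqrt{2KX}$, which is larger because $X>48R$. On $[\bar x,X]$ the speed decreases with position, so the time average of $\xi$ there is at least $X/2$. The mean of $\xi$ is therefore at least $X/4>R$. This contradicts Lemma~\ref{steer} and proves the claim.

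\medskip\noindent{\bf Part D: The Gain Cannot Fall Quickly}\medskip

Let $x\in[2R,1/2]$ and $0<h\le N/2$. If $G_h(x)\ge2K$, Lemma~\ref{steer} applies with $\xi=b=x$, $d=0$ and $f=\beta(x)\in(0,K]$. It gives $R\ge x$, which is false. Therefore
\begin{equation}
a(x)-a(x+h)<12K/m\,. \label{slope}
\end{equation}
By Part~C, pick $x^\circ\in[2R,X]$ with $a(x^\circ)>M$, and let
$$H:=\min\Big\{\frac{mMN}{96K}\,,\ \frac N{2\sqrt R}\Big\}.$$
From (\ref{small}) and $N\le R$, one has $x^\circ+H\le N/\sqrt R\le1/2$ and $mM\ge64K$. Every point of $[x^\circ,x^\circ+H]$ is reached from $x^\circ$ in at most $1+2H/N$ steps of length at most $N/2$. By (\ref{slope}), on this interval
$$a\ge M-\frac{12K}m\Big(1+\frac{2H}N\Big)\ge\frac M2\,.$$
Consequently,
$$A\Big(\frac N{\sqrt R}\Big)\ge\frac{MH}2=\min\Big\{\frac{mM^2R}{192K}\,,\ \frac{M\sqrt R}4\Big\}\frac NR\,.$$
The minimum is a positive constant that depends only on $l_0,D,L,K,m$. Taking $C_0$ no larger than it proves (\ref{alt}). \qed

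\section{Proof of Theorem~\ref{t4}}\label{apD}

Take $\varepsilon_0\le1/36$. In both cases $N\le\varepsilon_0r_0$. The design (\ref{design}) satisfies
$$\kappa\le a\le2\kappa/\sqrt{r_0}\,,\qquad ac\le4L/r_0\,,\qquad\beta(x)=\frac{4Lx}{\max\{|x|,r_0\}}\,.$$
Moreover,
\begin{equation}
|A(x)|\ge|x|\,a(x)\,,\qquad|x|\,a(x)^2\ge\kappa^2/4=40L\quad\text{for }|x|\ge r_0\,. \label{damp}
\end{equation}
The first inequality holds because $a$ decreases with $|x|$. For the second, use $a\ge\kappa(2\ell)^{\alpha-1}$ on $[r_0,\ell]$, $a\ge\kappa(2x)^{\alpha-1}$ on $[\ell,1]$, and $a\ge\kappa$ beyond $1$.

\medskip\noindent{\bf Part A: Reaching Phase}\medskip

Since $a$ and $c$ are bounded, the closed loop has linear growth and no finite escape occurs. If $|\sigma-\hat\sigma|>N$, then $s-\hat\sigma$ has the sign of $\sigma-\hat\sigma$. By (\ref{off}), which also holds in case~(b), $|\sigma-\hat\sigma|$ then decreases at rate at least $m-D$. After a finite time, therefore, $|\sigma-\hat\sigma|\le N$ and $|s-\hat\sigma|\le2N$.

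\medskip\noindent{\bf Part B: Lyapunov Analysis}\medskip

Let $z:=u+d+A(\hat\sigma)$ and $\zeta:=z-A(\sigma)$. We claim that, for small $\varepsilon_0$,
\begin{equation}
\begin{aligned}
\dot z&=-\beta(\sigma)+\Delta_1\,,&|\Delta_1|&\le2L+a(\sigma)|\zeta|/6\,,\\
\dot\zeta&=\dot z-a(\sigma)\zeta+\Delta_2\,,\qquad&|\Delta_2|&\le L\,.
\end{aligned}\label{pert}
\end{equation}
Indeed, $\Delta_2=a(\sigma)[A(\hat\sigma)-A(\sigma)]$ has modulus at most $4\kappa^2\varepsilon_0$. In case~(b), $\dot z=\dot d-\beta(\hat\sigma)$, so $|\Delta_1|\le L+4L\varepsilon_0$. In case~(a), use (\ref{identity}) together with
$$|a(s)c(s)\hat\sigma-\beta(\sigma)|\le12L\varepsilon_0\,,\qquad|a(\hat\sigma)-a(s)|\le2N\kappa\ell^{\alpha-2}=2\kappa\varepsilon_0\,,$$
$$|\dot{\hat\sigma}|\le3|u|+2c(s)|s|+2Nc(s)+m\le3|\zeta|+C\,.$$
Here $C$ depends only on $D,L,m$, because $|u|\le|\zeta|+D+2\kappa$, and both $c(s)|s|$ and $Nc(s)$ are at most $4L/\kappa$. Thus
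$$|\Delta_1|\le L+(12L+2\kappa C)\varepsilon_0+6\kappa\varepsilon_0|\zeta|\,,$$
and (\ref{pert}) follows.

Consider $V:=2|z|+|\zeta|$. Let $\varsigma_1,\varsigma_2\in\{-1,1\}$ be the signs of $z$ and $\zeta$. Either choice may be made at a zero, since an absolutely continuous function has zero derivative a.e.\ on its zero set. Then $2\varsigma_1+\varsigma_2=j\varsigma_1$ with $j\in\{1,3\}$, and (\ref{pert}) gives, a.e.,
$$\dot V\le j\big[2L-\varsigma_1\beta(\sigma)\big]+L-\tfrac12a(\sigma)|\zeta|\,.$$
Suppose that $V\ge5A(r_0)$. There are three possibilities.
\begin{itemize}
\item If $\varsigma_1\sigma\ge r_0$, then $\varsigma_1\beta(\sigma)=4L$ and $\dot V\le-L$.
\item If $\varsigma_1\sigma\le-r_0$, then $|\zeta|=|z|+|A(\sigma)|$. By (\ref{damp}), $a(\sigma)|\zeta|\ge40L$, so $\dot V\le19L-20L=-L$.
\item If $|\sigma|<r_0$, then $V\le3|\zeta|+2A(r_0)$, so $|\zeta|\ge A(r_0)$. Again $a(\sigma)|\zeta|\ge a(r_0)A(r_0)\ge40L$ and $\dot V\le-L$.
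\end{itemize}
After a finite time, therefore, $|A(\sigma)|\le V\le5A(r_0)\le10\kappa\sqrt{r_0}$. For $|\sigma|\ge r_0$, (\ref{damp}) gives $|A(\sigma)|\ge\kappa|\sigma|^{1/2}/2$. Hence $|\sigma|\le400r_0$ from then on. It follows that $\hat\sigma$, $u$ and $e$ are bounded and that $R\le400r_0$. Finally, $r_0=(N/\varepsilon_0)^p$ in case~(a), and $r_0=N/\varepsilon_0$ in case~(b). \qed

\end{document}
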